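# A Derivative Test for the Consistency of Differentiable Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex margin loss for binary classification is consistent exactly when it has a negative derivative at zero. We give a counterpart of this test for arbitrary discrete targets and convex differentiable surrogates of any dimension. Khurana et al. (2025) showed that indirect elicitation (IE) implies calibration for such surrogates in dimension one, but not in dimension two. We prove that the failure is always confined to a nowhere dense set of distributions, determined by the surrogate alone. Calibration outside this set is equivalent to a linear condition: at typical ties between two target reports, the difference of their loss vectors lies in the column space of the surrogate's Jacobian. For analytic surrogates, one random point per target boundary decides the condition. Passing is then necessary and sufficient for consistency on every data distribution, up to an arbitrarily small amount of random label smoothing. For strongly convex quadratic surrogates the test runs in randomized polynomial time, whereas IE, strong IE and exact calibration are all complete for the universal theory of the reals. Finally, we use the test to show that the Plackett–Luce loss is calibrated for no nontrivial discrete target, under any link.

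## 1 Introduction

Discrete prediction problems are usually solved by minimizing a convex *surrogate loss* and passing the result through a *link function*. The procedure is statistically consistent for the *target loss* when the surrogate and link are *calibrated*: for each label distribution, all nearly optimal surrogate reports must link to optimal target reports (Bartlett et al., 2006; Tewari and Bartlett, 2007; Ramaswamy and Agarwal, 2016). For binary margin losses this comes down to the sign of one derivative. For other targets it is typically proved case by case.

A natural shortcut is *indirect elicitation* (IE), which constrains only exact minimizers. It is equivalent to calibration for polyhedral surrogates (Finocchiaro et al., 2024). Khurana, Thilagar, Kimpara and Frongillo (2025) asked whether the same holds for differentiable surrogates. They proved the equivalence in dimension one and gave a counterexample in dimension two. They then introduced *strong IE*, which is sufficient in all dimensions and necessary under strong convexity.

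Their theorems assume nonempty compact minimizer sets, which rules out the logistic, exponential, cross-entropy and squared hinge losses. Moreover, IE and strong IE are statements about every level set of the surrogate, and there are infinitely many of those. *Can the consistency of a differentiable surrogate be decided by a few derivative evaluations?*

**Theoretical Contributions.** We show that it can for analytic surrogates, once a negligible set of distributions is set aside. We assume only that the surrogate is convex, differentiable, bounded below, and minimizable for distributions of full support.

- In every dimension, IE implies calibration on an open dense set that depends only on the surrogate. This *generic calibration* is equivalent to a linear condition on the Jacobian at ties of the target (Theorem 1).
- For analytic surrogates, it suffices to check the condition at one random point of each target boundary (Theorem 2).
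- For analytic or definable surrogates, generic calibration is equivalent to consistency on every data distribution under random label smoothing (Theorem 3).
- Setting the exceptional distributions aside is what makes verification tractable. For strongly convex quadratic surrogates, generic calibration is decidable in randomized polynomial time, while IE, strong IE and calibration are $\forall\mathbb R$-complete (Theorem 4).
- Uniform versions of the linear condition give exact calibration. They extend the one-dimensional theorem of Khurana et al. to all dimensions, and characterize square-root regret bounds for smooth, strongly convex surrogates (Theorem 5).

**Significance for Design.** A candidate surrogate can be screened by minimizing it at a tie and solving one linear system (§4.1). Differentiating the condition once more gives an obstruction that does not mention the target. With it we show that a standard listwise ranking loss is calibrated for no target at all (§4.2).

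**Related Work.** The closest work is Khurana et al. (2025). Level sets of convex surrogates are known to contain large affine pieces, and this underlies the dimension bounds of Agarwal and Agarwal (2015), Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). Our linear condition is a discrete-target analogue of Osband's principle, and Theorem 6 resembles the accompanying second-order condition (Osband, 1985; Fissler and Ziegel, 2016). Those are necessary conditions, whereas the main point here is sufficiency. Lemma 3 parallels classical facts about $C^2$ functions with degenerate Hessian (Hartman and Nirenberg, 1959), though we have no second derivatives. Square-root regret bounds and matching lower bounds are known for various smooth surrogates (Nowak-Vila et al., 2019; Frongillo and Waggoner, 2021; Mao et al., 2024). Theorem 3 borrows the viewpoint of smoothed analysis (Spielman and Teng, 2004). It differs from the smoothed elicitation complexity of Finocchiaro et al. (2026), which concerns Lipschitz properties.

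## 2 Background and Preliminaries

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\ell:[k]\to\mathbb R^n$ | Target loss | $L:\mathbb R^d\to\mathbb R^n$ | Surrogate loss |
| $\Delta$, $\Delta^\circ$ | Simplex, its interior | $\psi:\mathbb R^d\to[k]$ | Link |
| $\gamma(p)$, $\gamma_r$ | Target minimizers, cell | $\Gamma(p)$, $\Gamma_u$ | Surrogate minimizers, level set |
| $B_{rs}$, $v_{rs}$ | Target boundary, its normal | $W(p)$, $F(p)$ | Gradient span, leaf |

### 2.1 Targets, Surrogates and Boundaries

There are $n\ge2$ labels and $k\ge2$ target reports. Let $\Delta$ be the set of label distributions and $\Delta^\circ$ those of full support. The words "open" and "almost every" are relative to the affine hull of the set in question.

Put $\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle$ and $\gamma_r=\{p:r\in\gamma(p)\}$. As usual, $\ell$ is *non-redundant*: each report is the unique minimizer for some $p$. Each **cell** $\gamma_r$ is then a full-dimensional polytope with interior $\gamma_r^\circ=\{p\in\Delta^\circ:\gamma(p)=\{r\}\}$.

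When $B_{rs}=\gamma_r\cap\gamma_s\cap\Delta^\circ$ has dimension $n-2$, we call it a **target boundary**, with **normal** $v_{rs}=\ell(r)-\ell(s)$. These account for all facets of the cells that meet $\Delta^\circ$. Hence:

> **(Exit)** A segment from $q\in\gamma_r^\circ$ to $p\in\Delta\setminus\gamma_r$ meets, strictly between its ends, a target boundary $B_{rs}$ with $\langle p,v_{rs}\rangle>0$.

For the surrogate, put $\Gamma(p)=\arg\min_u\langle p,L(u)\rangle$ and $\Gamma_u=\{p:u\in\Gamma(p)\}$. The following is in force throughout.

**Assumption A.** Each component $L_y$ is convex, differentiable and bounded below, and $\Gamma(p)\ne\emptyset$ for all $p\in\Delta^\circ$.

Adding a constant, we take $L\ge0$. Assumption A is implied by the compactness assumption of Khurana et al., and it admits all four losses named in §1. The $n\times d$ Jacobian $\nabla L(u)$ is continuous in $u$, and
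$$\Gamma_u=\Delta\cap\ker\nabla L(u)^\top .$$

### 2.2 Calibration and Indirect Elicitation

Let $G(p)=\inf_u\langle p,L(u)\rangle$. The surrogate and target regrets are
$$R_L(u,p)=\langle p,L(u)\rangle-G(p),\qquad R_\ell(r,p)=\langle p,\ell(r)\rangle-\min_s\langle p,\ell(s)\rangle .$$

**Definition 1 (Calibration).** A link $\psi$ is *calibrated at* $p$ if $\inf\{R_L(u,p):\psi(u)\notin\gamma(p)\}>0$. The surrogate is *calibrated* if some link is calibrated at every $p\in\Delta$.

**Definition 2 (IE, strong IE).** The surrogate satisfies *IE* if every $\Gamma_u$ lies in a cell, and *strong IE* if $\gamma$ is constant on every $\Gamma_u$. It satisfies *IE at* $p\in\Delta^\circ$ if $\Gamma_u$ lies in a cell for each $u\in\Gamma(p)$.

Calibration and strong IE each imply IE. For differentiable, strongly convex components, calibration and strong IE are equivalent (Khurana et al., 2025, Theorem 3).

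## 3 A Motivating Counterexample and Main Results

### 3.1 Where IE fails to give calibration

**Example 1** (Khurana et al., 2025, Example 2). Let $n=3$, let the target ask whether $p_1>p_3$, and let
$$L(u)=\big(u_1^2+u_1+u_2^2+2u_2,\;\;2u_1^2+u_1+2u_2^2+2u_2,\;\;3u_1^2-u_1+u_2^2-2u_2\big).$$
The Jacobian has rank two except at $u=0$. Every nonempty level set is therefore a point, apart from the segment $\Gamma_0=\{p_3=1/2\}$. This segment touches the line $p_1=p_3$ without crossing it, so IE holds. But minimizers from the far side of the line accumulate at $u=0$, so calibration fails along the segment.

Here the failure occupies the set where the rank drops. We will show that in $\Delta^\circ$, a change of rank is the only way IE can fail to give calibration.

**Definition 3 (Gradient span, leaf, regular).** For $p\in\Delta^\circ$ and $u\in\Gamma(p)$, the *gradient span* $W(p)\subseteq\mathbb R^n$ is the column space of $\nabla L(u)$. The *leaf* through $p$ is $F(p)=\Delta^\circ\cap W(p)^\perp=\Delta^\circ\cap\Gamma_u$. Neither depends on the choice of $u$ (Lemma 1). We call $p$ *regular* if $\dim W$ is constant near $p$.

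**Definition 4 (Gradient condition).** The *gradient condition* holds at $p\in B_{rs}$ if $v_{rs}\in W(p)$. That is, for $u\in\Gamma(p)$, the linear system
$$\nabla L(u)\,w=\ell(r)-\ell(s)\tag{1}$$
has a solution $w\in\mathbb R^d$.

In words, some infinitesimal move of the surrogate report changes the loss of each label in proportion to a switch between the two tied target reports.

### 3.2 IE implies calibration off a nowhere dense set

**Theorem 1.** *The regular distributions form an open dense subset of $\Delta$. For every target $\ell$, the following are equivalent.*

- *(a) The gradient condition holds on a dense subset of each target boundary.*
- *(b) IE holds at a dense set of distributions.*
- *(c) Some link is calibrated at a dense set of distributions.*
- *(d) Some link is calibrated at every regular distribution.*

*In particular, IE implies (d).*

When these conditions hold, we call $L$ **generically calibrated** for $\ell$. The link in (d) can always be taken to be the link $\psi^*$ constructed in Appendix B.

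*Proof sketch.* The leaves partition $\Delta^\circ$ into affine pieces. Near a regular $p$, take a small disc $T$ transverse to them. By invariance of domain, the leaves through $T$ fill an open tube, however close to the edge of the simplex they run. Under (b), every report that is optimal somewhere in the tube is optimal at $p$. A segment from $p$ to a distribution $q$ outside the tube must meet a leaf through the rim of $T$. Regret at $p$ increases along the segment, so the minimizers for $q$ are no better than those for the rim. The rim is compact, which gives a uniform gap. Finally, (1) says that the leaf through a point of a target boundary stays inside that boundary, and this connects (a) to (b). See Appendices A and B. ∎

Example 1 shows that (d) cannot in general be extended to non-regular distributions. Differentiability is also needed: the cusp loss of Khurana et al. (2025, Example 1) satisfies IE, yet every link fails on an open set.

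### 3.3 One point per boundary suffices for analytic surrogates

**Theorem 2.** *Let $L$ be real-analytic. Then almost every distribution is regular, and on each target boundary the gradient condition either holds almost everywhere or fails almost everywhere. Draw one point from a density on each target boundary. With probability one, $L$ is generically calibrated if and only if (1) is solvable at every drawn point.*

*Proof sketch.* Solvability of (1) is decided by minors of $\nabla L(u)$ and $[\nabla L(u)\mid v_{rs}]$, which are analytic in $u$. The minimizer $u$ need not be analytic in $p$, but these minors still obey an identity principle as functions of $p$. See Appendix C. ∎

### 3.4 Generic calibration is consistency under label smoothing

Real data may sit on the exceptional set. Noise-free labels, for instance, lie outside $\Delta^\circ$. A small random perturbation removes this concern.

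Let $D$ be a data distribution with conditional label distributions $p(x)$. For $\sigma\in(0,1)$ and $q\in\Delta$, form $D_{\sigma,q}$ by replacing each label, with probability $\sigma$, by a draw from $q$. The same $q$ is used for all examples. By *excess risk* we mean expected regret.

Call $L$ *tame* if it is real-analytic or definable in an o-minimal expansion of the real field. This includes every loss built from polynomials, $\exp$, $\log$ and $\max$ (Wilkie, 1996).

**Theorem 3.** *Let $L$ be tame and let $\ell$ take values in $[0,1]^n$. Then $L$ is generically calibrated if and only if some measurable link $\psi$ has the following property. For every $D$, every $\sigma$ and almost every $q$, any sequence of measurable predictors $f_t$ whose surrogate excess risk on $D_{\sigma,q}$ tends to zero satisfies*
$$\limsup_{t\to\infty}\ \mathbb E\,R_\ell\big(\psi(f_t(X)),\,p(X)\big)\le\frac{\sigma}{1-\sigma}.$$

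*Proof sketch.* For tame $L$ the non-regular set is null. By Fubini's theorem, for almost every $q$ the smoothed conditional distributions are almost surely regular. Conversely, if (c) fails then every link fails on an open set, which a small perturbation cannot escape. See Appendix C. ∎

The conclusion concerns the original data, and the link does not depend on $D$, $\sigma$ or $q$.

### 3.5 Exact calibration is hard to verify

A *quadratic surrogate* has components $L_y(u)=\frac12u^\top A_yu-\langle b_y,u\rangle+c_y$ with rational coefficients and $A_y\succ0$. Example 1 is of this form. Below, the surrogate and a rational target are given as explicit lists of coefficients. The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to the truth of universal sentences over the reals. It contains coNP.

**Theorem 4.** *For quadratic surrogates:*

- *(i) Deciding IE, strong IE or calibration is $\forall\mathbb R$-complete, even when the target is the 0-1 loss.*
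- *(ii) Generic calibration can be decided in randomized polynomial time with bounded error.*

*Proof sketch.* For (i), we encode a system of quadratic equations so that nontrivial level sets exist exactly when the system has a solution, and so that one of them then crosses a target boundary. Part (ii) is Theorem 2 with points drawn from a finite grid. See Appendix D. ∎

Unless NP = coNP, then, no criterion supplies short, efficiently checkable proofs for all calibrated quadratic surrogates.

### 3.6 Uniform gradient conditions give exact calibration

**Theorem 5.**

- *(i) Suppose each $L_y$ has a nonempty compact set of minimizers, and $\nabla L(u)$ has the same rank for all $u\in\bigcup_{p\in\Delta}\Gamma(p)$. Then generic calibration, IE and calibration are equivalent.*
- *(ii) Suppose each $\nabla L_y$ is $\beta$-Lipschitz. Suppose that at every point $p$ of every target boundary, (1) has a solution with $\|w\|\le C$ for some $u\in\Gamma(p)$. Then for all $u\in\mathbb R^d$ and $p\in\Delta$,*
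$$R_\ell(\psi^*(u),p)\le C\sqrt{2\beta k^3\,R_L(u,p)} .$$
- *(iii) Conversely, suppose each $L_y$ is $\mu$-strongly convex and some link satisfies $R_\ell(\psi(u),p)\le C'\sqrt{R_L(u,p)}$ for all $u,p$. Then (1) has a solution with $\|w\|\le C'\sqrt{2/\mu}$ at every point of every target boundary.*

*Proof sketch.* By monotonicity of regret along segments, it suffices to control the reports that are optimal on target boundaries. For these, (1) bounds a target cost difference by a surrogate gradient. See Appendix E. ∎

When $d=1$, IE forces the Jacobian to have rank one everywhere. Part (i) thus contains Theorem 1 of Khurana et al., and identifies constant rank as the reason for it.

## 4 Applications

### 4.1 Verification in one step

**Example 2 (One Jacobian for all targets).** Let $L$ be analytic, and suppose $\dim W(p)=n-1$ for a single $p\in\Delta^\circ$. By the proof of Theorem 2, this rank is attained almost everywhere. Almost every leaf is then a point, so $L$ is generically calibrated for every target.

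The conclusions of the next two examples are essentially known (see, e.g., Nowak-Vila et al., 2019). They show the test at work on losses without compact minimizers.

**Example 3 (Squared hinge).** Let $L_y(u)=(1-u_y)_+^2+\sum_{j\ne y}(1+u_j)_+^2$. For $p\in\Delta^\circ$ the minimizer is $u=2p-\mathbf 1$, where $\nabla L(u)w=4(\langle p,w\rangle\mathbf 1-w)$. So $w=-v_{rs}/4$ solves (1), and Theorem 5(ii) gives calibration for every target.

**Example 4 (Cross-entropy, pairwise ranking).** Let $L_y(u)=\Omega(u)-\langle\phi_y,u\rangle$ satisfy Assumption A, with $\nabla\Omega$ Lipschitz. At a minimizer, $(\nabla L(u)w)_y=\langle\mathbb E_p\phi-\phi_y,w\rangle$. Thus (1) is solvable exactly when $(v_{rs})_y$ is an affine function of $\phi_y$, and then $w$ can be chosen independently of $p$. So $L$ is calibrated if every normal has this form, and is not even generically calibrated otherwise. For the pairwise logistic loss on observed rankings, $\phi_y$ is the vector of Borda scores.

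### 4.2 Surrogates that are calibrated for no target

Write $H_q=\sum_yq_y\nabla^2L_y(u)$ for $q\in\mathbb R^n$.

**Theorem 6.** *Let $L$ be $C^2$. Suppose $H_p\succ0$ and $\nabla L(u)$ has rank $d$ whenever $p\in\Delta^\circ$ and $u\in\Gamma(p)$. If $L$ is generically calibrated for some target, then for some such $p$ and $u$ the matrices*
$$H_p^{-1}H_q,\qquad q\in\ker\nabla L(u)^\top,$$
*have a common eigenvector.*

*Proof sketch.* Differentiate (1) along a target boundary. The common eigenvector is $w$. See Appendix F. ∎

Let the labels be the rankings $\pi$ of $m$ items. The Plackett–Luce loss, also called ListMLE (Xia et al., 2008), is
$$L_\pi(u)=\sum_{i=1}^{m-1}\Big(\log\sum_{j\ge i}e^{u_{\pi_j}}-u_{\pi_i}\Big).$$

**Corollary 1.** *Let $m\ge3$. For every target and every link, calibration of the Plackett–Luce loss fails on a nonempty open set of distributions.*

Earlier impossibility results for ranking cover many surrogates but fix the link to be sorting (Calauzènes et al., 2012; Duchi et al., 2013; Calauzènes and Usunier, 2020). Corollary 1 fixes the surrogate and covers all targets and all links.

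## 5 Discussion and Future Directions

For differentiable surrogates, IE implies calibration outside a nowhere dense set, and calibration outside that set is a first-order condition at ties. Generic calibration is strictly weaker than calibration. Without smoothing or the hypotheses of Theorem 5, it promises nothing at non-regular distributions or at distributions without full support.

**Finite precision.** Theorem 2 uses exact ranks, and we prove a running-time bound only for quadratic surrogates. It would be useful to bound the asymptotic target regret by the least-squares residual of (1).

**Piecewise analytic losses.** Theorems 1 and 3 cover losses such as the Huber loss, but one point per boundary need not suffice for them. We leave open how many points are needed.

## A Level Sets and Leaves

The function $G$ is continuous on $\Delta$. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous as a finite concave function on a polytope (Rockafellar, 1970, Theorem 10.2).

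Minimizing sequences may be unbounded in $\mathbb R^d$, so we work with loss vectors. Put $R(z,p)=\langle p,z\rangle-G(p)$ for $z\in\mathbb R^n$. Let $\mathcal Z\subseteq\mathbb R^n_+$ be the closure of $L(\mathbb R^d)$, so that $R\ge0$ on $\mathcal Z\times\Delta$. Let $Z(p)=\{z\in\mathcal Z:R(z,p)=0\}$.

> **(Compactness)** If $p_t\to p\in\Delta^\circ$ and $z_t\in Z(p_t)$, then $(z_t)$ is bounded and its limit points lie in $Z(p)$.

Boundedness holds because $z_t\ge0$, the numbers $\langle p_t,z_t\rangle=G(p_t)$ are bounded, and $p$ is strictly positive. The second claim follows from continuity of $R$.

**Lemma 1.** *For $p\in\Delta^\circ$, the sets $W(p)$ and $F(p)$ are well defined, and $F(p)=\{q\in\Delta^\circ:R(z,q)=0\}$ for every $z\in Z(p)$. The leaves partition $\Delta^\circ$, and $W$ and $Z$ are constant on each leaf.*

*Proof.* For $z\in\mathcal Z$ let $S_z=\{q\in\Delta^\circ:R(z,q)=0\}$. This set is convex, and $G$ is linear on it. So for $z'\in\mathcal Z$, the function $R(z',\cdot)$ is affine and nonnegative on $S_z$. If it vanishes at a relative interior point, it vanishes identically. Hence
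$$x\in\operatorname{relint}S_z,\ \ z'\in Z(x)\quad\Longrightarrow\quad S_z\subseteq S_{z'}.\tag{2}$$
Each set $S_{L(u)}=\Delta^\circ\cap\ker\nabla L(u)^\top$ is relatively open, so (2) gives
$$S_{L(u)}\subseteq S_z\qquad\text{for all }u\in\Gamma(p),\ z\in Z(p).\tag{3}$$
For the reverse inclusion, choose $x\in\operatorname{relint}S_z$ and $u'\in\Gamma(x)$. By (2), $S_z\subseteq S_{L(u')}$, so $u'\in\Gamma(p)$. Applying (3) to $u'$ and $L(u)$ gives $S_{L(u')}\subseteq S_{L(u)}$. Thus $S_z=S_{L(u)}$ for all $u\in\Gamma(p)$ and $z\in Z(p)$.

The subspace $\ker\nabla L(u)^\top$ contains the positive vector $p$, so it is spanned by $S_{L(u)}$. It is therefore independent of $u$, as is its orthogonal complement $W(p)$.

Finally, let $q\in F(p)$. Then $u\in\Gamma(q)$, so $W(q)=W(p)$ and $F(q)=F(p)$. Also $Z(p)\subseteq Z(q)$, with equality by symmetry. ∎

**Lemma 2.** *The function $\dim W$ is lower semicontinuous on $\Delta^\circ$, and $W$ is continuous on any set where $\dim W$ is constant. For any $M\subseteq\Delta^\circ$, the points at which $\dim W|_M$ is locally constant form a relatively open, dense subset of $M$.*

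*Proof.* Suppose $p_t\to p$ in $\Delta^\circ$, and the spaces $W(p_t)$ have a fixed dimension and converge to $W'$. Projecting orthogonally onto $W(p_t)^\perp$ and normalizing shows that
$$\text{every }q\in\Delta^\circ\cap W'^\perp\text{ is a limit of points }q_t\in F(p_t).\tag{4}$$
Choose $z_t\in Z(p_t)$ and pass to a subsequence with $z_t\to z\in Z(p)$. Then $R(z,q)=\lim R(z_t,q_t)=0$, so $q\in F(p)$ by Lemma 1. Such points $q$ span $W'^\perp$, since $p\in W'^\perp$. Hence $W(p)\subseteq W'$.

The first two claims now follow from compactness of the Grassmannians. For the last, take in any nonempty relatively open subset of $M$ a point where $\dim W$ is largest. By lower semicontinuity, $\dim W|_M$ is constant near it. ∎

Let $j=\dim W(p)$, so that $\dim F(p)=n-1-j$. A *transversal at* $p$ is a relatively open $j$-dimensional ball $T$ centered at $p$, with $\overline T\subset\Delta^\circ$, such that
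$$\dim W(x)=j\quad\text{and}\quad F(x)\cap\operatorname{aff}T=\{x\}\qquad\text{for all }x\in\overline T .$$

**Lemma 3.** *Let $M\ni p$ be the intersection of $\Delta^\circ$ with an affine subspace. Suppose $\dim W|_M$ is constant near $p$, and the directions of $M$ and $F(p)$ together span those of $\Delta$. Then $M$ contains arbitrarily small transversals $T$ at $p$. For each of them, the tube $\widehat T=\bigcup_{x\in T}F(x)$ is open and consists of regular points. In particular, the leaf of a regular point consists of regular points.*

*Proof.* Among the directions of $M$, choose a complement $E$ to the directions of $F(p)$. Then $\dim E=j$ and $E\cap W(p)^\perp=0$. By Lemma 2, $E\cap W(x)^\perp=0$ for all $x\in M$ near $p$. So small balls in $p+E$ are transversals.

Fix $x_0\in T$ and $q_0\in F(x_0)$. Let $\Pi_x$ be the orthogonal projection onto $W(x)^\perp$. On a small neighborhood of $(x_0,q_0)$ in $T\times F(x_0)$, consider the continuous map
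$$(x,q)\longmapsto\frac{\Pi_xq}{\langle\mathbf 1,\Pi_xq\rangle}\in F(x).$$
It is injective, because distinct points of $T$ have disjoint leaves and $\Pi_x$ is injective on $W(x_0)^\perp$ for $x$ near $x_0$. Its domain has dimension $j+(n-1-j)=n-1$. By invariance of domain, its image is a neighborhood of $q_0$ in $\Delta^\circ$.

Thus $\widehat T$ is open, and $\dim W=j$ on it. For the last claim take $M=\Delta^\circ$. ∎

**Lemma 4 (Monotonicity).** *Let $p,q\in\Delta$ and $x=(1-\theta)p+\theta q$ with $0\le\theta<1$. If $z\in Z(q)$ and $z'\in Z(x)$, then $R(z',p)\le R(z,p)$.*

*Proof.* Optimality gives $\langle x,z'-z\rangle\le0\le\langle q,z'-z\rangle$. Hence $\langle p,z'-z\rangle\le0$. ∎

**Lemma 5 (Trapping).** *Let $p$ be regular and let $N$ be a neighborhood of $p$. There is $c>0$ such that $R(z,p)\ge c$ whenever $q\in\Delta^\circ$, $z\in Z(q)$ and $F(q)\cap N=\emptyset$.*

*Proof.* If $W(p)=0$ there is only one leaf and nothing to prove. Otherwise take a transversal $T\subset N$ at $p$, and put
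$$c=\inf\{R(z',p):x\in\overline T\setminus T,\ z'\in Z(x)\}.$$
The infimum is attained, by (Compactness). It is positive by Lemma 1, since $p\notin F(x)$ for these $x$.

The tube $\widehat T$ is open. The larger set $\bigcup_{x\in\overline T}F(x)$ is closed in $\Delta^\circ$, because $W$ is continuous on the compact set $\overline T$.

If $F(q)$ misses $N$, then $q\notin\widehat T$. Let $q'$ be the first point outside $\widehat T$ on the segment from $p$ to $q$. Then $q'\in F(x)$ for some $x\in\overline T\setminus T$, so $Z(q')=Z(x)$. If $q'=q$, the claim follows from the definition of $c$. Otherwise, Lemma 4 gives $R(z,p)\ge R(z',p)\ge c$ for any $z'\in Z(q')$. ∎

## B The Link and the Main Equivalence

Let $Z_r=\{L(u):u\in\Gamma(q),\ q\in\gamma_r^\circ\}$ and $\kappa_r(p)=\inf_{z\in Z_r}R(z,p)$.

**Lemma 6.** *For each $u\in\mathbb R^d$ there is a report $r$ such that*
$$R_L(u,p)\ge\kappa_r(p)/k\qquad\text{for all }p\in\Delta.\tag{5}$$

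*Proof.* Let $K$ be the closure of $\operatorname{conv}(\bigcup_rZ_r)+\mathbb R^n_+$. The function $p\mapsto\inf_{z\in K}\langle p,z\rangle$ is continuous on $\Delta$, for the same reason as $G$. It equals $G$ on the dense set $\bigcup_r\gamma_r^\circ$, and hence everywhere.

If $L(u)\notin K$, a strictly separating functional would be nonnegative. It would normalize to some $p\in\Delta$ with $\langle p,L(u)\rangle<G(p)$, which is impossible. Therefore
$$L(u)=\lim_t\Big(\sum_r\lambda^t_rz^t_r+e^t\Big)$$
for probability vectors $\lambda^t$, points $z_r^t\in\operatorname{conv}Z_r$ and vectors $e^t\ge0$. Some $r$ has $\lambda_r^t\ge1/k$ infinitely often. Since $R(\cdot,p)$ is affine, increasing, and nonnegative on every $Z_s$, this $r$ satisfies (5). ∎

Define $\psi^*(u)$ to be the least $r$ satisfying (5). For each $r$, condition (5) is closed in $u$, so $\psi^*$ is Borel. By construction,
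$$\psi^*\text{ is calibrated at }p\text{ whenever }\kappa_r(p)>0\text{ for all }r\notin\gamma(p).\tag{6}$$

**Proof of Theorem 1.** The first claim is Lemma 2 with $M=\Delta^\circ$. For $p\in\Delta^\circ$ and $u\in\Gamma(p)$, the set $\Gamma_u$ is the closure of $F(p)$. So IE at $p$ means that $F(p)$ lies in a cell. We use one more condition:

> (★) For every regular $p$, the map $\gamma$ is constant on $F(p)$.

*(a) ⇒ (b).* Let $p\in\gamma_r^\circ$ be regular. Such points, over all $r$, are dense. Suppose there is $q\in F(p)\setminus\gamma_r$. By (Exit), the convex set $F(p)$ contains a point $x\in B_{rs}$ with $\langle q,v_{rs}\rangle>0$. By Lemma 3, $x$ is regular, so $W$ is continuous near $x$. Then (a) gives $v_{rs}\in W(x)=W(q)\subseteq q^\perp$, a contradiction.

*(b) ⇒ (★).* Let $p$ be regular. Choose $p_t\to p$ with all $F(p_t)$ in one cell $\gamma_r$. Since $W(p_t)\to W(p)$, statement (4) gives $F(p)\subseteq\gamma_r$. For any $s$, the linear function $\langle\cdot,\ell(s)-\ell(r)\rangle$ is nonnegative on the relatively open convex set $F(p)$. It therefore vanishes there either everywhere or nowhere.

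*(★) ⇒ (a).* Let $p$ be a relative interior point of $B_{rs}$ near which $\dim W|_{B_{rs}}$ is constant. Such points are dense in $B_{rs}$ by Lemma 2. Suppose $v_{rs}\notin W(p)$. Since $F(p)$ spans $W(p)^\perp$, it is not contained in $v_{rs}^\perp$. Lemma 3 then applies with $M=\Delta^\circ\cap v_{rs}^\perp$ and shows that $p$ is regular. By (★), reports $r$ and $s$ tie throughout $F(p)$. So $F(p)\subseteq v_{rs}^\perp$, a contradiction.

*(★) ⇒ (d).* Let $p$ be regular. Choose a neighborhood $N$ of $p$ consisting of regular points $x$ with $\gamma(x)\subseteq\gamma(p)$. Let $r\notin\gamma(p)$ and $q\in\gamma_r^\circ$. If $F(q)$ met $N$ at a point $x$, then (★) would give $\{r\}=\gamma(q)=\gamma(x)\subseteq\gamma(p)$. So $F(q)$ misses $N$. Lemma 5 now gives $\kappa_r(p)\ge c>0$, and (6) applies.

*(d) ⇒ (c).* Regular points are dense.

*(c) ⇒ (b).* Let $\psi$ be calibrated on a dense set $P$, and let $p\in P\cap\gamma_r^\circ$. Suppose there is $q\in F(p)\setminus\gamma_r$. Choose $q_t\to q$ in $(P\cap\Delta^\circ)\setminus\gamma_r$, and $u_t\in\Gamma(q_t)$. Calibration at $q_t$ forces $\psi(u_t)\ne r$. By (Compactness), the vectors $L(u_t)$ are bounded, with limit points in $Z(q)=Z(p)$. So $R_L(u_t,p)\to0$, contradicting calibration at $p$. ∎

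In the typical case $\psi^*$ can be replaced by a linear program.

**Proposition 1.** *Let $\hat p(u)$ maximize $\min_yq_y$ over $q\in\Gamma_u$, and choose $\psi(u)\in\gamma(\hat p(u))$, arbitrarily if $\Gamma_u=\emptyset$. If $L$ is generically calibrated, then $\psi$ is calibrated at every $p\in\Delta^\circ$ that has a unique minimizer and satisfies $\dim W(p)=d$.*

*Proof.* Such a $p$ is regular, as $d$ is the largest possible rank. A minimizing sequence $u_t$ converges to the unique minimizer. The kernels of $\nabla L(u_t)^\top$ then converge to $W(p)^\perp$, so for large $t$ the set $\Gamma_{u_t}$ contains a regular point $p_t$, with $p_t\to p$. Hence $\hat p(u_t)\in F(p_t)$, and (★) gives $\gamma(\hat p(u_t))=\gamma(p_t)\subseteq\gamma(p)$ eventually. ∎

## C Analytic Surrogates and Label Smoothing

Let $L$ be analytic. We first reduce to the case of unique minimizers. Suppose $u\neq u'$ both lie in $\Gamma(p)$, with $p\in\Delta^\circ$. Then each $L_y$ is affine on $[u,u']$, hence on the whole line by analyticity, hence constant there since $L_y\ge0$. A finite convex function that is constant on a line is constant on each parallel line.

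We may therefore restrict $L$ to the orthogonal complement of its directions of constancy, which changes neither $G$ nor $W$. After this, $\Gamma$ is single-valued on $\Delta^\circ$. It is also continuous there. Indeed, if $p_t\to p$ then $\Gamma(p_t)$ is a minimizing sequence for $p$, by (Compactness). Minimizing sequences of a finite convex function with a unique minimizer converge to it.

We use the theorem of Borel and Haefliger (1961) that an $m$-dimensional real-analytic set $X$ has a fundamental class mod 2. In particular, its Borel–Moore homology group $H_m^{BM}(X;\mathbb Z/2)$ is nonzero.

**Lemma 7 (Identity principle).** *Let $M$ be a nonempty intersection of $\Delta^\circ$ with an affine subspace, and let $f$ be an analytic function of $u$. Then the zero set of $f\circ\Gamma$ in $M$ is either $M$ or a null subset of $M$.*

*Proof.* Let $m=\dim M$, and consider the analytic set
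$$X=\{(p,u):p\in M,\ \nabla L(u)^\top p=0,\ f(u)=0\}.$$
Since $\Gamma$ is continuous, projection maps $X$ homeomorphically onto the zero set $X'$, which is closed in $M$. So $\dim X\le m$.

If $\dim X<m$, then $X$ is a countable union of manifolds of dimension less than $m$, and $X'$ is null. If $\dim X=m$, then by Poincaré–Lefschetz duality
$$0\ne H_m^{BM}(X';\mathbb Z/2)\cong H^0(M,M\setminus X';\mathbb Z/2).$$
As $M$ is connected, this forces $X'=M$. ∎

If the expected loss has a positive definite Hessian at each minimizer, then $\Gamma$ is analytic and Lemma 7 is just the usual identity theorem.

**Proof of Theorem 2.** Apply Lemma 7 to sums of squares of minors. It shows that any analytic matrix function of $u$, evaluated at $\Gamma(p)$, attains its largest rank over $M$ on an open subset of full measure.

Taking $M=\Delta^\circ$ and the matrix $\nabla L$ shows that almost every $p$ is regular.

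Now take $M=\Delta^\circ\cap v_{rs}^\perp$. The matrices $\nabla L$ and $[\nabla L\mid v_{rs}]$ attain their largest ranks on a common open set $O\subseteq M$ of full measure. If these two ranks are equal, the gradient condition holds throughout $O$. If not, it fails throughout $O$, and so cannot hold on a dense subset of $B_{rs}$. The drawn point lies in $O$ with probability one, and Theorem 1 concludes the proof. ∎

**Proof of Theorem 3.** The set of non-regular distributions is null. For analytic $L$ this is Theorem 2. For definable $L$ the set is definable and nowhere dense, hence null by cell decomposition (van den Dries, 1998).

Suppose $L$ is generically calibrated, and use $\psi^*$. The conditional distributions of $D_{\sigma,q}$ are $p'(x)=(1-\sigma)p(x)+\sigma q$. For each $x$, this point is regular for almost every $q$. By Fubini's theorem, for almost every $q$ the point $p'(X)$ is almost surely regular. Fix such a $q$.

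Every subsequence of $(f_t)$ has a further subsequence along which $R_L(f_t(X),p'(X))\to0$ almost surely. Along it, almost surely $\psi^*(f_t(X))\in\gamma(p'(X))$ for all large $t$. For $r\in\gamma(p')$ and $s\in\gamma(p)$ we have
$$(1-\sigma)R_\ell(r,p)=(1-\sigma)\langle p,\ell(r)-\ell(s)\rangle\le\sigma\langle q,\ell(s)-\ell(r)\rangle\le\sigma .$$
Since $R_\ell\le1$, the reverse Fatou lemma gives the claimed bound.

Conversely, suppose $L$ is not generically calibrated, and fix any link. By Theorem 1(c), there is a ball inside some $\gamma_r^\circ$ on which the link is nowhere calibrated. Let $D$ have a single feature vector, whose label distribution $p$ is the center of this ball. For all small $\sigma$ and all $q$, the point $p'$ lies in the ball. So some minimizing sequence for $p'$ never links to $r$. Its target regret at $p$ is at least $\min_{s\ne r}R_\ell(s,p)>0$, which exceeds $\sigma/(1-\sigma)$ for small $\sigma$. ∎

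## D Complexity of Verification

**Proof of Theorem 4(i).** *Membership.* IE fails exactly when there are $u$ and $p^1,\dots,p^k\in\Gamma_u$ with $p^r\notin\gamma_r$ for each $r$. Strong IE fails exactly when there are $u$, $r$ and $p,q\in\Gamma_u$ with $p\in\gamma_r$ and $q\notin\gamma_r$. Both are existential sentences of polynomial size. Calibration is equivalent to strong IE for these surrogates.

*Hardness.* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al., 2018). Add equations $(x_i-\frac12)(2-x_i)=t_i^2$ in new variables $t_i$, and rescale. It is thus $\exists\mathbb R$-hard to decide whether rational quadratics
$$f_i(x)=x^\top Q_ix+\langle g_i,x\rangle+h_i,\qquad i=1,\dots,m,\quad x\in\mathbb R^a,$$
have a common real zero, given that all such zeros lie in $[-1,1]^a$.

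For $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^a$, define a matrix $P(x)$, affine in $x$, by
$$P(x)\xi=\Big(\xi'-\xi_0x,\ \ \big(x^\top Q_i\xi'+\langle g_i,\xi'\rangle+h_i\xi_0\big)_{i\le m}\Big)\in\mathbb R^{a+m}.$$
If $x$ is a common zero then $P(x)(1,x)=0$. Otherwise $P(x)$ is injective.

Let $n=2a+2$. Define linear maps $\theta:\mathbb R^n\to\mathbb R^a$ and $\xi:\mathbb R^n\to\mathbb R^{1+a}$ as follows. Put $\xi_0(p)=p_1-p_2$, and let the $2a$ coordinates of $(\theta(p),\xi'(p))$ be
$$4np_y-2\langle\mathbf 1,p\rangle,\qquad y=3,\dots,n .$$
Then $(\theta,\xi)$ is a system of affine coordinates on $\operatorname{aff}\Delta$. A point with $\theta\in[-1,1]^a$ and $\xi=0$ satisfies
$$\tfrac1{4n}\le p_y\le\tfrac3{4n}\quad(y\ge3),\qquad p_1=p_2\ge\tfrac18+\tfrac3{4n}.\tag{7}$$

For $u=(x,\eta)\in\mathbb R^a\times\mathbb R^{a+m}$, set, up to an additive constant,
$$L_y(u)=\tfrac12\|u\|^2-\langle\theta(e_y),x\rangle-\varepsilon\langle\eta,P(x)\xi(e_y)\rangle .$$
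This is quadratic in $u$. A sufficiently small rational $\varepsilon>0$, of polynomial bit length, makes every Hessian at least $\frac12I$. The report $(x,\eta)$ is optimal for $p$ exactly when
$$\eta=\varepsilon P(x)\xi(p),\qquad\theta(p)=x-\varepsilon\nabla_x\langle\eta,P(x)\xi(p)\rangle.\tag{8}$$

If there is no common zero, every $P(x)$ is injective. Then (8) determines $\xi(p)$, and after it $\theta(p)$, from the report. Each level set has at most one point, so strong IE, calibration and IE all hold.

If $x^*$ is a common zero, then $(x^*,0)$ satisfies (8) for both points with $\theta=x^*$ and $\xi=\pm t(1,x^*)$. By (7), for small $t>0$ these are distributions whose unique modes are $1$ and $2$ respectively. So IE fails for the 0-1 loss, and with it calibration and strong IE. ∎

**Proof of Theorem 4(ii).** Linear programming identifies the target boundaries, and gives a rational parallelepiped of dimension $n-2$ inside each. Put $A_p=\sum_yp_yA_y$ and $b_p=\sum_yp_yb_y$. Row $y$ of $\det(A_p)\,\nabla L(\Gamma(p))$ is
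$$A_y\operatorname{adj}(A_p)\,b_p-\det(A_p)\,b_y ,$$
which has degree at most $d$ in $p$. All minors of this matrix, with or without the extra column $v_{rs}$, therefore have degree at most $d^2$.

In each parallelepiped, draw a point from a grid with $6k^2d^2$ values per coordinate. By the Schwartz–Zippel lemma and a union bound, with probability at least $2/3$ both ranks take their largest values on every boundary. Compute the ranks in rational arithmetic, and accept if they agree on every boundary. By the proof of Theorem 2, the answer is then correct. ∎

## E Exact Calibration and Regret Bounds

**Proof of Theorem 5(i).** Calibration implies IE, which implies generic calibration. Assume the latter. By constant rank, $W$ is continuous on $\Delta^\circ$, so the gradient condition holds at every point of every target boundary.

Suppose $\kappa_r(p)=0$ for some $p\in\Delta$ and $r\notin\gamma(p)$. By (Exit) and Lemma 4, after passing to a subsequence, we obtain a boundary $B_{rs}$ with $\langle p,v_{rs}\rangle>0$, points $x_t\in B_{rs}$, and reports $u_t\in\Gamma(x_t)$ with $R_L(u_t,p)\to0$.

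Each $L_y$ has bounded sublevel sets (Rockafellar, 1970, Corollary 8.7.1), and hence so does $\langle p,L\rangle$. We may therefore assume $u_t\to u\in\Gamma(p)$. By constant rank, the column spaces of $\nabla L(u_t)$ converge to that of $\nabla L(u)$. The limit contains $v_{rs}$ and is orthogonal to $p$, a contradiction. Now apply (6). ∎

**Proof of Theorem 5(ii).** Let $x\in B_{ss'}$, and let $u'\in\Gamma(x)$ and $w$ be as in the hypothesis. For any $p\in\Delta$, the usual gradient bound for $\beta$-smooth functions gives
$$|\langle p,v_{ss'}\rangle|=|\langle\nabla L(u')^\top p,w\rangle|\le C\sqrt{2\beta R_L(u',p)}.\tag{9}$$

Fix $q\in\gamma_r^\circ$ and $u\in\Gamma(q)$. For a dense set of $p$, the segment from $q$ to $p$ ends in the interior of a cell and avoids all faces of cells of dimension below $n-2$. It passes through distinct cells $r=r_0,\dots,r_m$, with $m<k$, and crosses a target boundary between consecutive ones. By (9) and Lemma 4,
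$$R_\ell(r,p)=\sum_{i=1}^m\langle p,v_{r_{i-1}r_i}\rangle\le kC\sqrt{2\beta R_L(u,p)} .$$
By continuity this inequality holds for all $p\in\Delta$. Taking the infimum over $q$ and $u$ gives $R_\ell(r,p)\le kC\sqrt{2\beta\kappa_r(p)}$. Combining this with (5) proves the bound. ∎

**Proof of Theorem 5(iii).** Let $x\in B_{rs}$ have minimizer $u$, and let $\xi\perp\mathbf 1$. For small $t>0$, compare $\psi(u)$ with $s$ at $x+t\xi$ and with $r$ at $x-t\xi$. Since $r$ and $s$ are both optimal at $x$,
$$R_\ell(\psi(u),x+t\xi)+R_\ell(\psi(u),x-t\xi)\ge t\langle\xi,v_{rs}\rangle .$$
Strong convexity gives $R_L(u,x\pm t\xi)\le t^2\|\nabla L(u)^\top\xi\|^2/(2\mu)$. Hence
$$\langle\xi,v_{rs}\rangle\le C'\sqrt{2/\mu}\ \|\nabla L(u)^\top\xi\| .$$
Adding a multiple of $x$ to $\xi$ changes neither side, so this holds for all $\xi\in\mathbb R^n$. Thus $\nabla L(u)^\top\xi\mapsto\langle\xi,v_{rs}\rangle$ is a well-defined linear functional of norm at most $C'\sqrt{2/\mu}$. The vector representing it solves (1). ∎

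## F The Second-Order Obstruction

**Proof of Theorem 6.** Since $k\ge2$, there is a target boundary. Let $v$ be its normal and $p$ a point of its relative interior. By the implicit function theorem, $u=\Gamma(p)$ is $C^1$ in $p$. By constant rank and Theorem 1, equation (1) is solvable along the whole boundary. Its solution $w\ne0$ is unique and $C^1$.

Move $p$ in a direction $\xi\in v^\perp\cap\mathbf 1^\perp$. Differentiating $\nabla L(u)^\top p=0$ gives $\dot u=-H_p^{-1}\nabla L(u)^\top\xi$. Now fix $q\in\ker\nabla L(u)^\top$, differentiate $\nabla L(u)w=v$, and take the inner product with $q$. The term involving $\dot w$ vanishes, leaving $\langle H_q\dot u,w\rangle=0$. That is,
$$\big\langle\xi,\ \nabla L(u)H_p^{-1}H_qw\big\rangle=0 .$$
This also holds for $\xi=p$, and hence for all $\xi\in v^\perp$. So $\nabla L(u)H_p^{-1}H_qw$ is a multiple of $v=\nabla L(u)w$. Since $\nabla L(u)$ is injective, $H_p^{-1}H_qw$ is a multiple of $w$. ∎

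**Proof of Corollary 1.** The loss is invariant under adding a constant to $u$, so restrict it to $\mathbf 1^\perp\subset\mathbb R^m$. This leaves $W$ unchanged and gives $d=m-1\ge2$. Since $L_\pi(u)\ge\max_bu_b-u_{\pi_1}\ge0$, the expected loss is coercive on $\mathbf 1^\perp$ for $p\in\Delta^\circ$. So Assumption A holds.

Fix $u$. Let $A_{ab}$ be the Hessian of $\log(e^{u_a}+e^{u_b})$, which is a positive multiple of $(e_a-e_b)(e_a-e_b)^\top$. The Hessian of a log-sum-exp over a set $S$ is a positive combination of the $A_{ab}$ with $a,b\in S$. Each $\nabla^2L_\pi(u)$ is therefore a positive combination of all the $A_{ab}$, and is positive definite on $\mathbf 1^\perp$. Let $\mathcal H$ be the span of these Hessians.

If $\pi$ and $\pi'$ differ by exchanging their last two items $a,b$, then $L_\pi-L_{\pi'}=\pm(u_a-u_b)$. These differences have zero Hessian, and their gradients span $\mathbf 1^\perp$. So $\nabla L(u)$ has rank $d$. Moreover, any $q\in\mathbb R^n$ can be moved into $\ker\nabla L(u)^\top$ without changing $H_q$. Hence
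$$\{H_q:q\in\ker\nabla L(u)^\top\}=\mathcal H .$$

If $\pi$ ends in $(a,b,c)$ and $\pi'$ ends in $(b,a,c)$, with the same prefix, their Hessians differ by $A_{bc}-A_{ac}$. So all the $A_{ab}$ are congruent modulo $\mathcal H$. A positive combination of them lies in $\mathcal H$, and therefore each of them does. They span the symmetric operators on $\mathbf 1^\perp$.

Consequently, for every $w\ne0$, the vectors $H_p^{-1}H_qw$ with $q\in\ker\nabla L(u)^\top$ fill $\mathbf 1^\perp$. Since $d\ge2$, there is no common eigenvector. By Theorem 6, the loss is generically calibrated for no target. By Theorem 1(c), every link fails on a nonempty open set. ∎
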